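# A LEAST-SQUARES PROOF OF THE CORE THEOREM FOR FACILITY LOCATION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a facility location problem with nonnegative costs and arbitrary restrictions on the set of customers that a single facility may serve. Goemans and Skutella showed that the problem of recovering as much cost as possible in a fair way is the dual of a linear programming relaxation. Hence a feasible instance has a non-empty core exactly when this relaxation has no integrality gap. Their proof rests on strong duality.

We give a short, self-contained proof of the full theorem that uses no duality theorem, separation theorem or form of Farkas' lemma. We divide the LP value among the customers so as to minimize the sum of the squared overcharges, and a one-line computation shows that this sum is zero. For the unconstrained problem, we add short proofs of two further known results. The core is non-empty for unimodal costs on a line and for costs that are nondecreasing in a tree distance, and testing the core is NP-complete in general.

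**Keywords:** facility location, cooperative games, core, LP relaxation, least squares.

## 1 Introduction

An instance of the facility location problem consists of a finite non-empty set $N$ of customers and a finite set $F$ of facilities. It costs $f_i\geqslant 0$ to open facility $i$ and $c_{ij}\geqslant 0$ to let it serve customer $j$. Every customer must be served by exactly one open facility. Each facility comes with an arbitrary family of *feasible* sets of customers and, if open, serves one of these sets. This covers capacities, quotas and incompatibilities. The problem is *unconstrained* if all sets are feasible. An infinite cost $c_{ij}$ is handled by discarding the sets that contain $j$ from the family of $i$.

Suppose now that the customers have to share the bill. Let $\mathrm{OPT}(S)$ be the least cost of serving exactly the coalition $S\subseteq N$, with $\mathrm{OPT}(S)=\infty$ if this is impossible. An allocation $v\in\mathbb R^N$ is *fair* if

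$$v(S):=\sum_{j\in S}v_j\;\leqslant\;\mathrm{OPT}(S)\qquad\text{for all } S\subseteq N .$$

The *core* consists of the fair allocations with $v(N)=\mathrm{OPT}(N)$. The main theorem of Goemans and Skutella [12, Theorem 2.1] identifies the fair allocations with the dual solutions of an LP relaxation, and the largest fair total with the value of that relaxation. The unconstrained case is due to Kolen [17].

The proof in [12] applies Lagrangian strong duality, splits the inner problem by facilities, and adds up the resulting inequalities to recover those for coalitions. Strong duality also supplies the allocation in the textbook account of Jain and Mahdian [15] and in the more general frameworks of Caprara and Letchford [7] and Du et al. [10]. All the difficulty lies in that quoted theorem. It is usually derived from Farkas' lemma, which in turn needs an induction [2] or the closedness of finitely generated cones [16].

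In Section 2 we replace this chain by a direct construction. We choose the allocation that minimizes the sum of the squared overcharges. The overcharges themselves then define a multiple of an LP solution, which would be too cheap unless they all vanish. The only tools are orthogonal projection onto an affine subspace and the minimization of a differentiable function on a ball. A reader who prefers to quote strong duality needs only the first paragraph of our proof, and for that reader the saving over [12] is modest. The main gain is that the quotation is no longer needed.

The ingredients have a history. The cone generated by the solutions of all coalitions appears in [7]. Sums of squared positive parts were used by Brown and von Neumann [5] for matrix games. Least-squares proofs of theorems of the alternative are given by Dax [9] and by Contesse, Hiriart-Urruty and Penot [8]. Squared excesses are used to study the core by Laplace Mermoud [18] and García-Segador et al. [11]. Our contribution is to combine these ideas into a direct proof for all constrained facility location games.

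The last two sections concern the unconstrained problem and are not needed for the main theorem. In Section 3, one greedy coloring replaces the separate constructions for lines and trees in [12]. The underlying integrality results go back to Trubin [20] and Kolen [17]. In Section 4, a reduction without gadgets replaces the reduction from 3SAT in [12].

## 2 Linear programming formulation and fair allocations

We use vectors $z=(y,x)$, where $y_i$ indicates that facility $i$ is open and $x_{ij}$ that it serves customer $j$. With $\chi_S$ denoting the characteristic vector of $S$, the possible states of facility $i$ form the set

$$P_i:=\{0\}\cup\{(1,\chi_S)\mid S \text{ feasible for } i\}.$$

Let $K$ be the convex cone of all $z$ with $(y_i,x_{i\cdot})\in\mathrm{cone}(P_i)$ for every $i\in F$. The cost of $z$ and the service it gives to customer $j$ are the linear functions

$$c(z):=\sum_{i}f_iy_i+\sum_{i,j}c_{ij}x_{ij},\qquad\quad s_j(z):=\sum_i x_{ij}.$$

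Both are nonnegative on $K$. Write $s(z):=(s_j(z))_{j\in N}$ and $\mathbf 1:=\chi_N$. The relaxation studied in [12], its dual, and the cost allocation problem are

$$\begin{array}{lll}
\text{(LP)} & \text{minimize } c(z) & \text{subject to } s(z)=\mathbf 1,\ z\in K,\\[3pt]
\text{(D)} & \text{maximize } v(N) & \text{subject to } v\cdot s(z)\leqslant c(z)\ \text{ for all } z\in K,\\[3pt]
\text{(CAP)} & \text{maximize } v(N) & \text{subject to } v(S)\leqslant \mathrm{OPT}(S)\ \text{ for all } S\subseteq N.
\end{array}$$

As in [12], the dual is taken with respect to the equations $s(z)=\mathbf 1$. Let $L$ be the value of (LP), with $L=\infty$ if it is infeasible. Clearly $L\leqslant\mathrm{OPT}(N)$, and *no integrality gap* means that equality holds.

**Theorem 2.1** (Goemans and Skutella). *For nonnegative costs and arbitrary families of feasible sets, the programs (CAP) and (D) have the same feasible solutions. Their value is $L$, and it is attained if finite. In particular, if $\mathrm{OPT}(N)<\infty$, the core is non-empty if and only if $L=\mathrm{OPT}(N)$.*

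*Proof.* A *plan* is an integral solution for some coalition, that is, a vector $z\in\prod_iP_i$ with $s(z)=\chi_S$ for some $S\subseteq N$. Let $Z$ be the finite set of plans. Define the *overcharge*

$$e(v,z):=v\cdot s(z)-c(z),$$

which is linear in $z$. By the definition of OPT, an allocation $v$ is fair if and only if $e(v,\cdot)\leqslant0$ on $Z$. The plans lie in $K$, and those with a single open facility already generate $K$. So $v$ is fair if and only if $e(v,\cdot)\leqslant 0$ on $K$, which is the first assertion. Taking $z$ feasible for (LP) shows that every fair $v$ has $v(N)\leqslant L$.

The other assertions follow once we find, for every real $\beta\leqslant L$, a fair allocation in the hyperplane $H:=\{v\mid v(N)=\beta\}$. Put

$$\Phi(v):=\sum_{z\in Z}\max\{e(v,z),0\}^2,\qquad\quad q_T(v):=\sum_{z\in T}e(v,z)^2\quad\text{for } T\subseteq Z .$$

Each $q_T$ is the squared norm of an affine function of $v$, so it is convex and attains its minimum on $H$ by orthogonal projection. Take a closed ball $B$ in $H$ that contains one such minimizer for each of the finitely many sets $T$. Let $v$ minimize $\Phi$ on $B$, and set

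$$T:=\{z\in Z\mid e(v,z)>0\},\qquad\quad \bar z:=\sum_{z\in T}e(v,z)\,z\;\in\;K .$$

The functions $\Phi$ and $q_T$ have the same gradient $2s(\bar z)$ at $v$. For every $w\in B$, convexity of $q_T$ and the choice of $v$ therefore give

$$q_T(w)-q_T(v)\;\geqslant\;2s(\bar z)\cdot(w-v)\;\geqslant\;0 .$$

By the choice of $B$, the point $v$ thus minimizes $q_T$ on all of $H$. So the gradient is normal to $H$, that is, $s(\bar z)=t\mathbf 1$ for some $t\geqslant0$. This implies $c(\bar z)\geqslant t\beta$: for $t>0$ the vector $\bar z/t$ is feasible for (LP), and for $t=0$ we use that costs are nonnegative. Hence

$$\sum_{z\in T}e(v,z)^2\;=\;e(v,\bar z)\;=\;t\beta-c(\bar z)\;\leqslant\;0 .$$

Thus $T$ is empty and $v$ is fair. □

The ball $B$ and the functions $q_T$ can be dropped if every customer can be served alone, as in the usual unconstrained and capacitated problems. In that case a bound on $\Phi(v)$ bounds each $v_j$ from above, and on $H$ also from below, so one simply minimizes $\Phi$ on $H$.

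In general the allocations need be neither bounded nor nonnegative. Take three facilities whose only feasible sets are $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$, respectively, with opening costs $0$, $0$, $1$ and no connection costs. The core is then given by $v_1\geqslant1$, $v_3\geqslant1$ and $v_2=1-v_1-v_3$.

We mention two special cases. Given any nonnegative cost game, introduce for each coalition a facility that can serve only this coalition, at the coalition's cost. Then (LP) ranges over the balanced weights, and Theorem 2.1 yields the theorem of Bondareva [4] and Shapley [19] for this game.

For the unconstrained problem, $K$ is described by $0\leqslant x_{ij}\leqslant y_i$, with $x_{ij}=0$ if $c_{ij}=\infty$. So (LP) is the relaxation of Balinski [1]. Testing the plans with one open facility, we see that $v$ is fair if and only if

$$\sum_{j\in N}\max\{v_j-c_{ij},0\}\;\leqslant\; f_i\qquad\text{for all } i\in F. \tag{1}$$

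## 3 On the core for lines and trees

Let the facilities be located at vertices of a tree with nonnegative edge lengths, and let $d$ be the resulting distance. A *ball* is a set $\{i\in F\mid d(u,i)\leqslant\rho\}$, where $u$ is a vertex and $\rho\in\mathbb R$. We consider instances in which all the sets

$$F_j(t):=\{i\in F\mid c_{ij}\leqslant t\},\qquad j\in N,\ 0\leqslant t<\infty,$$

are balls. This holds if each customer sits at a vertex and has connection costs that are a nondecreasing function of distance. It also holds if the facilities are numbered so that every $c_{ij}$ is unimodal in $i$, that is, first nonincreasing and then nondecreasing. Indeed, place facility $i$ at vertex $2i$ of a path with unit edges. A non-empty set $F_j(t)$ is an interval $\{a,\dots,b\}$, which is the ball of radius $b-a$ around vertex $a+b$. The next theorem therefore contains Theorems 4.2 and 4.5 of [12].

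**Theorem 3.1.** *If all sets $F_j(t)$ of a feasible unconstrained instance are balls in one tree, then $L=\mathrm{OPT}(N)$ and the core is non-empty.*

As in [12], we open the facilities of a random color. The coloring is of the kind known for balanced hypergraphs [3], and the property of balls behind it is a form of the total balancedness exploited in [17].

*Proof.* Let $(y,x)$ be an optimal vertex of (LP). It is rational, so there is a positive integer $k$ such that all $ky_i$ are integers. Put $ky_i$ tokens on facility $i$. Fix a root $r$ and order the tokens by nondecreasing distance from $r$. In this order, give each token one of $k$ colors, avoiding the colors of the $k-1$ nearest earlier tokens (of all earlier tokens if there are fewer). Ties are broken arbitrarily. The analysis uses the following claim, which is proved below.

**Claim 1.** *Let the tokens $h$ and $h'$ precede the token $p$, with $d(p,h')\leqslant d(p,h)$. Then every ball that contains $p$ and $h$ also contains $h'$.*

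Suppose that $p$ is among the first $k$ tokens of a ball. By the claim, the earlier tokens inside the ball are strictly nearer to $p$ than the earlier tokens outside it. There are at most $k-1$ of them, so $p$ avoids their colors. A ball with $m$ tokens thus contains $\min\{k,m\}$ colors.

Now draw a color uniformly at random, open the facilities that hold a token of this color, and send each customer to a cheapest open facility. Facility $i$ is opened with probability at most $y_i$. The connection cost $C_j$ of customer $j$ satisfies

$$\Pr[C_j\leqslant t]\;=\;\min\Big\{1,\sum_{i\in F_j(t)}y_i\Big\}\;\geqslant\sum_{i\in F_j(t)}x_{ij}.$$

For large $t$ the right-hand side is $1$, so $j$ is always served. Integrating $\Pr[C_j>t]$ over $t\geqslant 0$ gives $\mathrm E[C_j]\leqslant\sum_ic_{ij}x_{ij}$. Some color therefore yields a solution of cost at most $L$, and Theorem 2.1 applies. □

*Proof of Claim 1.* Let the ball have center $u$ and radius $\rho$. We use the four-point inequality for trees [6]: among the three ways of splitting four points into two pairs, no sum of the two distances exceeds both other sums. It gives

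$$d(u,r)+d(p,h)\;\leqslant\;\max\{d(u,p)+d(h,r),\ d(u,h)+d(p,r)\}\;\leqslant\;\rho+d(p,r).$$

Using this bound and $d(p,h')\leqslant d(p,h)$, we get in the same way

$$d(u,h')+d(p,r)\;\leqslant\;\max\{d(u,p)+d(h',r),\ d(u,r)+d(p,h')\}\;\leqslant\;\rho+d(p,r).$$

Hence $d(u,h')\leqslant\rho$. □

## 4 On the complexity of testing the core

We finally reprove Theorem 5.1 and Corollary 5.2 of [12]. Gonzalez [13] showed that the following problem is NP-complete: given a family of three-element subsets of a set $N$, with every element in exactly three of them, decide whether some subfamily partitions $N$. We combine it with the connection costs $1$ and $3$ used by Guha and Khuller [14].

**Theorem 4.1.** *For unconstrained instances with rational data, it is NP-complete to decide whether the core is non-empty, and also whether a given rational vector lies in the core.*

*Proof.* Both problems are in NP. A certificate for the first is a solution for $N$ of cost $L$, and $L$ is computable in polynomial time. A certificate for the second is a solution for $N$ of cost $v(N)$, and fairness is checked by (1).

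For hardness, take one facility for each triple $i$, with $f_i=3$. Let $c_{ij}=1$ if $j\in i$ and $c_{ij}=3$ otherwise. There are $n:=|N|$ triples. The cost of serving a set $S$ from facility $i$ is

$$3+|S\cap i|+3\,|S\setminus i|\;=\;2|S|+|i\setminus S|+|S\setminus i| .$$

So the allocation $v=2\cdot\mathbf 1$ is fair, and $\mathrm{OPT}(N)=2n$ if and only if some of the triples partition $N$. Setting $y_i=1/3$ for all $i$, with $x_{ij}=1/3$ for $j\in i$ and $x_{ij}=0$ otherwise, gives a solution of (LP) of cost $2n$. Hence $L=2n$. By Theorem 2.1, the core is non-empty exactly when a partition exists, and in that case it contains $v$. □
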